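# Is Weak Selection Enough?

Claude

*Autonomous unpublished manuscript*

## How Recombination Can Keep Evolutionary Learning from Converging

**Abstract.** Under weak selection, evolution with recombination is commonly identified with multiplicative weights learning in a common-interest game, and hence with gradient ascent on the mean fitness. Within this approximation, Livnat, Papadimitriou, Rubinstein, Valiant and Wan (FOCS 2014) proved that a small advantage $\varepsilon$ for satisfying a Boolean function makes the whole population satisfy it after polynomially many generations. They asked whether the exact recombination dynamics also leads to satisfaction when $\varepsilon$ is a constant. We show that it does not, however small the constant is. We construct a single Boolean function for which, at every sufficiently small $\varepsilon$, the allele frequencies oscillate forever while the satisfying fraction stays at $1/2+O(\varepsilon)$. The oscillation is stable and traps a population of size $N$ for $e^{\Omega(N)}$ generations. For real-valued fitness we prove more: arbitrarily weak selection can make the allele frequencies follow any prescribed flow on a ball, stably and for all time.

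## 1 Introduction

Selection with recombination is a learning procedure that uses only evaluations of an objective. It is the core of genetic algorithms [22], and since Valiant's work on evolvability [21] it has been studied with the tools of learning theory. Much of this study rests on one approximation. When all fitness values are close to each other, the population stays close to a product distribution [15]. On product distributions, each gene runs the multiplicative weights algorithm in a game whose common payoff is the fitness [6, 14]. The selection strength is the learning rate, and the mean fitness is a potential.

Livnat et al. [12] used this approximation to show that every Boolean trait can be learned. Give fitness $1+\varepsilon$ to the satisfying assignments of a function of $n$ variables, and fitness $1$ to the others. If $\varepsilon<1/n$ and each generation is drawn from a product distribution, a large population becomes entirely satisfying in polynomial time. They left constant $\varepsilon$ open, and proposed to prove that "the exact recurrence equations of genotype frequencies yield eventual satisfaction" [12, Section 5].

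Unstable exceptions do not answer this question. Parity under the uniform distribution is one, and sampling noise removes it [12]. A counterexample has to persist in large finite populations.

**Contributions.** We answer the question in the negative, in the regime where a positive answer is most plausible. Theorem 3.1 gives one Boolean function that defeats the exact dynamics for *all* sufficiently small $\varepsilon$, including values covered by the theorem of [12]. Thus no bound on the selection strength, even one depending on the function, guarantees satisfaction, convergence, or loss of diversity. Theorem 3.2 shows that weak selection can stably reproduce any flow on a ball. To our knowledge, no stable oscillation was known for haploid populations under arbitrarily weak, time-independent selection.

**Organization.** Section 2 describes the fitness landscapes. Section 3 introduces the algorithm and states the results, and Section 4 reviews earlier work. Section 5 explains the construction, proves the theorems in Section 5.1, and supplies the main tools in Section 5.2. Three auxiliary results are in the appendices.

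**Notation.** The coordinates of $x\in\{\pm1\}^n$ are called *loci*. We write $\mu_m$ for the product distribution with mean $m$, and put $\sigma_i^2=1-m_i^2$ and $\sigma_S^2=\prod_{i\in S}\sigma_i^2$. The norm $\|\cdot\|$ is the maximum norm.

## 2 The class of fitness landscapes

A *landscape* is a function $W:\{\pm1\}^n\to(0,\infty)$. It depends neither on time nor on the population. Selection is *weak* if $W=1+h$ with $\|h\|$ small. A *Boolean trait with gap $\varepsilon$* is a landscape $W=1+\varepsilon f$ with $f:\{\pm1\}^n\to\{0,1\}$.

We identify a function $h$ on the cube with its multi-affine extension $h(m)=\mathbb E_{\mu_m}h$. Its mixed partial derivative in the variables of a set $S$ is denoted by $h_S$. For $m\in[-1,1]^n$ we have $|h_S(m)|\le\|h\|$, and

$$h(x)=\sum_S h_S(m)\prod_{i\in S}(x_i-m_i),\qquad \sum_S\sigma_S^2\,h_S(m)^2=\mathbb E_{\mu_m}h^2. \tag{2.1}$$

## 3 The genetic algorithm and the main results

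Given a distribution $p$ on the cube, draw two parents independently from $Wp/\mathbb E_pW$. Their child copies each locus from one of them, chosen by an independent fair coin. Let $\mathcal T_W(p)$ be the law of the child. The *exact dynamics* is

$$p_{t+1}=\mathcal T_W(p_t). \tag{3.1}$$

This is the genetic algorithm with proportional selection and uniform crossover. Its marginals obey the multiplicative weights rule

$$p_{t+1}(x_i=a)=p_t(x_i=a)\,\frac{\mathbb E_{p_t}[W\mid x_i=a]}{\mathbb E_{p_t}W}.$$

To express stability, we call a sequence of distributions a *$\xi$-orbit from $\mu$* if $\|p_0-\mu\|\le\xi$ and $\|p_{t+1}-\mathcal T_W(p_t)\|\le\xi$ for all $t$. The errors may be adversarial. In particular, they cover rare mutations and small changes of $W$.

**Theorem 3.1 (Weak selection need not fix a Boolean trait).** *There exist $n$, a function $f:\{\pm1\}^n\to\{0,1\}$, a product distribution $\mu$ with $\mathbb E_\mu f=1/2$, and constants $\varepsilon_0,c,C>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is $\xi>0$ such that every $\xi$-orbit from $\mu$ for $W=1+\varepsilon f$ satisfies*

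$$\Big|\mathbb E_{p_t}f-\tfrac12\Big|\le C\varepsilon\quad\text{and}\quad \max_i|\mathbb E_{p_t}x_i|\le1-c\qquad\text{for all }t\ge0.$$

*Moreover, $\mathbb E_{p_t}x_1$ takes a value above $c$ and a value below $-c$ in every window of $C\varepsilon^{-2}$ generations.*

**Theorem 3.2 (Weak selection can follow any flow).** *Let $\mathbb B\subset(0,1)^d$ be a closed Euclidean ball and $u^0$ an interior point. Let $V$ be a smooth, compactly supported vector field on $\mathbb R^d$, with flow $\Psi$, that points strictly inward on $\partial\mathbb B$. Fix $\eta,T>0$.*

*There exist $n$, functions $g,\hat g:\{\pm1\}^n\to\mathbb R$, a product distribution $\mu$ whose first $d$ means form $u^0$, and constants $\varepsilon_0,\tau>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there is $\xi>0$ such that, along every $\xi$-orbit from $\mu$ for $W=1+\varepsilon g+\varepsilon^2\hat g$, the means $u_t=\mathbb E_{p_t}(x_1,\dots,x_d)$ satisfy*

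$$\|u_{t+s}-\Psi_{\tau\varepsilon^4s}(u_t)\|\le\eta\qquad\text{for all }t\ge0\text{ and }0\le s\le T/(\tau\varepsilon^4).$$

For example, $V$ can be the Lorenz system after an affine change of variables and a cutoff.

In a *population of size $N$*, $p_0$ is the empirical distribution of $N$ independent samples from $\mu$, and $p_{t+1}$ is that of $N$ independent samples from $\mathcal T_W(p_t)$.

**Corollary 3.3 (Finite populations).** *With probability at least $1-2^{n+2}e^{-\xi^2N}$, a population of size $N$ satisfies the conclusion of Theorem 3.1, respectively Theorem 3.2, up to generation $e^{\xi^2N}$.*

*Proof.* By Hoeffding's inequality, the sampling error of one generation exceeds $\xi$ with probability at most $2^{n+1}e^{-2\xi^2N}$. Take a union bound over generations, and extend the resulting finite $\xi$-orbit by (3.1). ∎

Adding irrelevant variables does not change the process on the original loci. Hence the counterexample works, with the same gap and the same probability bound, for every larger number of variables. It therefore covers both $\varepsilon<1/n$ and small constant gaps $\varepsilon\gg1/n$.

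The order of the quantifiers matters. We fix $\varepsilon$ and then let $N$ be large. Perturbations are temporarily amplified by a factor exponential in $1/\varepsilon$, so our $\xi$ is very small. We make no claim for $N$ polynomial in $1/\varepsilon$ as $\varepsilon\to0$, and we do not estimate $n$ or $\varepsilon_0$.

## 4 Weak selection converges on product distributions

If each generation is replaced by the product of its marginals, the mean fitness of an infinite population never decreases [4]. For two genes and generic fitness, almost every orbit then converges to a single genotype [13]. Livnat et al. alternate this update with sampling of the allele frequencies and obtain the following.

**Theorem 4.1 ([12, Theorem 6]).** *Let $\varepsilon<1/n$ and $\beta=\sqrt{\varepsilon/(N(1-n\varepsilon))}$, and suppose that $\varepsilon\,\mathbb E_\mu f>\sqrt{2\beta\ln(2/\beta)}$. After $C\varepsilon n^8N^4/(1-n\varepsilon)$ generations of the product process, $f$ is satisfied by the whole population with probability at least $1-2\beta-2/n$.*

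For the function of Theorem 3.1, the product process thus succeeds in $O(N^4)$ generations, whereas two-parent recombination needs $e^{\Omega(N)}$.

For the exact dynamics, Nagylaki, Hofbauer and Brunovský [16] proved convergence under sufficiently weak selection when all equilibria of the limiting gradient flow are hyperbolic. Theorem 3.1 shows that some such hypothesis is necessary, even for Boolean traits in haploids.

Oscillations are known in other settings. They occur in diploid models [1, 8], and in genetic algorithms with nonstandard mutation and crossover distributions [23]. Multiplicative weights can be chaotic in potential games at large learning rates [18], and replicator dynamics in general matrix games can approximate arbitrary flows [2]. In our setting the payoff is common and the learning rate is arbitrarily small.

Constant selection in haploids is generally expected to remove variation [17, 20]. Externally imposed periodic selection can maintain it [11, 17]. We use the observation of Novak and Barton [17] that correlations of periodically changing sign can stabilize a polymorphism. In our construction the population has to generate the periodic signal itself.

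## 5 Weak selection is a perturbed gradient ascent that need not converge

**From recombination to a perturbed gradient step.** We describe a distribution by its mean $m$ and its central moments $D_S=\mathbb E\prod_{i\in S}(x_i-m_i)$, $|S|\ge2$. For $W=1+h$ with $h$ small, $D$ quickly becomes a function of $m$. The means then follow a closed recursion $m'=\Phi_h(m)$, see Proposition 5.2. In the coordinates $\theta_i=\operatorname{artanh}m_i$ it reads

$$\theta_i'=\theta_i+h_i(m)+Z_i[h](m)+O(\|h\|^3), \tag{5.1}$$

where

$$Z_i[h]=-hh_i+m_ih_i^2+\sum_{R\not\ni i}\sigma_R^2\Big((\gamma_{|R|}+\gamma_{|R|+1})\,h_Rh_{R\cup i}-2\gamma_{|R|+1}\,m_i\,h_{R\cup i}^2\Big). \tag{5.2}$$

Here $\gamma_0=\gamma_1=0$ and $\gamma_\ell=1/(2^{\ell-1}-1)$ for $\ell\ge2$. The linear term in (5.1) is a gradient. The quadratic term in general is not.

**Switching off the gradient.** Fix a prime $k\equiv1\pmod4$. Let $H$ be the $k\times k$ matrix whose entry $H_{lr}$ is $k^{-1/2}$ times the Legendre symbol of $l-r$. It is symmetric with zero diagonal, and satisfies [19]

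$$H\mathbf 1=0,\qquad H^2=I-\mathbf 1\mathbf 1^\top/k.$$

We divide the loci into *units* of two kinds. Each unit $j$ carries a quadratic form $Q_j$, a group that preserves $Q_j$, and a map $\iota_j$ that negates it.

- A *block* consists of $k$ loci indexed by $\mathbb F_k$, with $Q_j=\frac12x^\top Hx$. Its group consists of the permutations $l\mapsto al+b$ with $a$ a nonzero square. The map $\iota_j$ multiplies indices by a fixed nonsquare.
- A *pair* consists of two loci, with $Q_j=\sqrt{k/2}\,x_1x_2$. Its group is generated by swapping the loci and by negating both. The map $\iota_j$ negates the first locus.

Let $G$ be the product of these groups. Its fixed space $\mathcal L$ consists of the vectors that vanish on the pairs and equal a constant $y_j$ on each block $j$. Every $\iota_j$ fixes $\mathcal L$ pointwise. We put $s_j=1-y_j^2$ for blocks and $s_j=1$ for pairs.

For each unit choose a polynomial $a_j(y)$, which for a block must not depend on $y_j$. For large $k$, lift it to a multi-affine function $A_j$ by replacing each power $y_l^\alpha$ with the average of all products of $\alpha$ distinct loci of block $l$. The function

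$$g=\sum_jA_jQ_j \tag{5.3}$$

is multi-affine and $G$-invariant, and both $g$ and $\nabla g$ vanish on $\mathcal L$.

For any $G$-invariant $g$, define a vector field on $\mathcal L$ by $X_j[g]=s_jZ_i[g]$, where $i$ is any locus of block $j$. If $\nabla g=0$ on $\mathcal L$, then (5.1) with $h=\varepsilon g$ becomes $y'=y+\varepsilon^2X[g](y)+O(\varepsilon^3)$.

**Stabilizing the other directions.** The orthogonal complement of $\mathcal L$ is the sum of the following *modes*: the $\pm1$ eigenspaces of $H$ in each block, and the lines spanned by $(1,\pm1)$ in each pair.

A matrix that commutes with $G$ acts as a scalar on every mode. Indeed, within a block it is a combination of $I$, $\mathbf 1\mathbf 1^\top$ and $H$, because the group has three orbits on ordered pairs of loci. Between different blocks it is constant. It does not couple a pair to any other unit, and within a pair it commutes with the swap.

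So for $G$-invariant $h$, the derivative of $\Phi_h$ at a point of $\mathcal L$, in the coordinates $\theta$, multiplies each mode $e$ by a scalar $\Lambda_e$. Let $\lambda_e[h]$ and $\zeta_e[h]$ be the eigenvalues on $e$ of the matrices $(\sigma_l^2\partial_lh_i)_{il}$ and $(\sigma_l^2\partial_lZ_i[h])_{il}$. Then

$$\log\Lambda_e=\lambda_e[h]+\kappa_e[h]+O(\|h\|^3),\qquad \kappa_e=\zeta_e-\tfrac12\lambda_e^2. \tag{5.4}$$

A further symmetry will make $\lambda_e$ cancel over each period, so that $\kappa_e$ decides stability.

**Definition 5.1.** Take two blocks, with means $q=(q_1,q_2)$, and two pairs. Let $\iota$ be the product of the four maps $\iota_j$, and let $J$ negate all loci of the two blocks. A *clock* is a $G$-invariant function $g$ of these loci such that:

1. $g\circ\iota=g\circ J=-g$;
2. $X[g]$ has a hyperbolic attracting periodic orbit $\Gamma=-\Gamma$ in $(-1,1)^2$;
3. for every mode $e$, the time average of $\kappa_e[g]$ over $\Gamma$ is negative.

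A clock vanishes on $\mathcal L$, since $\iota$ fixes $\mathcal L$. Its gradient there lies in $\mathcal L$ by $G$-invariance, so it vanishes too. The symmetry $J\iota$ shows that $X[g]$ is odd.

### 5.1 Proofs of the main results

*Proof of Theorem 3.1.* Proposition 5.4 provides a clock $g$ with values $\pm1$. Put $f=(1+g)/2$, and let $\mu$ be a product distribution with mean on $\Gamma$. Then $\mathbb E_\mu f=1/2$. The landscape $1+\varepsilon f$ is a multiple of $1+\frac{\varepsilon}{2+\varepsilon}g$, so the two have the same dynamics.

Apply Proposition 5.5 without further units. By part (a) and (2.1),

$$\mathbb E_{p_t}g=g(m)+\sum_{|S|\ge2}g_S(m)D_S=O(\varepsilon),$$

and the means stay in a compact subset of $(-1,1)^n$. The coordinate $q_1$ takes both signs on $\Gamma$. Choose the annulus thin enough, and let $x_1$ belong to the first block. Part (b) then gives the oscillation. ∎

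*Proof of Theorem 3.2.* Add to the units of a clock $2d$ blocks, with means $w=(u,z)$, and one pair. Put $\rho(y)=y(1-y^2)^2$ and consider the system

$$\dot u_j=\frac{\rho(u_j)}{\rho(z_j)}V_j(z),\qquad \dot z_j=M\rho(z_j)(u_j-z_j) \tag{5.5}$$

on $\mathcal K=\{u\in\mathbb B,\ \|u-z\|\le\alpha\}$. There we have $\dot u=V(u)+O(\alpha)$. For small $\alpha$ and then large $M$, the field points strictly into $\mathcal K$.

We write (5.5) in the form given by Proposition 5.3. With a large constant $C_0$, define positive coefficients $b$ near $\mathcal K$ by

$$b^2=\tfrac32\big(C_0-V_j(z)/\rho(z_j)\big)\ \text{ for block }u_j,\qquad b^2=\tfrac32(C_0-Mu_j)\ \text{ for block }z_j.$$

Neither depends on the mean of its own block. Let $U$ be a sum of functions of one variable such that

$$\tfrac13(1-u_j^2)\,\partial_{u_j}U=C_0\,\rho(u_j),\qquad \tfrac13(1-z_j^2)\,\partial_{z_j}U=(C_0-Mz_j)\,\rho(z_j).$$

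After adding a large constant to $U$, we can choose a positive coefficient for the new pair so that $U=\sum_ls_l^2b_l^2$, the sum running over the new units. The field with components $\frac13s_l\partial_lU-\frac23\rho(w_l)b_l^2$ is then exactly (5.5).

Approximate each $b_l$ in $C^1$ by a polynomial in the same variables. Define $\hat g$ by (5.3), with coefficients $q_1b_l(w)$ for the new units and zero for the others. Let $g$ be the clock of Proposition 5.4, and let $\tau$ be the time average of $q_1^2$ over its cycle. This average stays bounded away from zero as $k\to\infty$.

By Proposition 5.3, the averaged field $Y$ of Proposition 5.5 is as close as we wish to $\tau$ times (5.5), provided the approximation is fine and $k$ is large. The averaged exponents $\kappa_e[\hat g]$ of the new modes are negative on $\mathcal K$, because $b_l>0$. Hence Proposition 5.5 applies, with initial point $u=z=u^0$.

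Number the loci so that $x_j$ belongs to block $u_j$. Let $\eta_1$ bound the difference on $\mathcal K$ between $V(u)$ and the $u$-component of $Y/\tau$, and let $L$ be a Lipschitz constant of $V$. Parts (a) and (c) and Grönwall's inequality bound the error in the theorem by $e^{LT}(T\eta_1+O(\varepsilon))$. The choices above make $\eta_1$ arbitrarily small. ∎

### 5.2 Technical details

**The means follow a perturbed gradient step.** The invariant manifold below is that of [16], and the expansion is of the quasi-linkage equilibrium type [3, 10]. We derive the form that we need.

**Proposition 5.2.** *For $m\in[-1,1]^n$ and sufficiently small $h$ there are maps $D^*(m,h)=O(\|h\|)$ and $\Phi_h(m)$, with any prescribed finite number of continuous derivatives in $(m,h)$, such that the following hold.*

1. *Let $p$ have coordinates $(m,D)$ with $D$ small, and put $\Delta=\|D-D^*(m,h)\|$. Then $\mathcal T_{1+h}(p)$ satisfies $\Delta'\le\frac34\Delta$ and $m'=\Phi_h(m)+O(\|h\|\Delta)$.*
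2. *For every signed permutation $\pi$ of the loci, $\Phi_{h\circ\pi^{-1}}(\pi m)=\pi\Phi_h(m)$. Moreover, $\Phi_h$ does not change the means of loci on which $h$ does not depend.*
3. *The expansion (5.1) holds in $C^1$ on compact subsets of $(-1,1)^n$.*

*Proof.* Put $D_\emptyset=1$ and $D_{\{i\}}=0$. Recombination preserves $m$ and maps $D_S$ to

$$2^{-|S|}\sum_{B\subseteq S}D_BD_{S\setminus B}=2^{1-|S|}D_S+O(\|D\|^2).$$

Selection is rational in $(m,D,h)$ and is the identity for $h=0$. Extend both maps to $m\in\mathbb R^n$, multiplying $h$ by a smooth cutoff in $m$ that equals one on $[-1,1]^n$ and is invariant under signed permutations.

Theorem A.1 now gives an attracting invariant graph $D^*$. Let $\Phi_h$ be the map induced on it. The update

$$m_i'=m_i+\frac{\mathbb E_p[(x_i-m_i)h]}{1+\mathbb E_ph} \tag{5.6}$$

is $O(\|h\|)$-Lipschitz in $D$. This proves part 1.

The graph is the limit of the images of $\{D=0\}$, and this construction commutes with signed permutations. In all these images, the loci on which $h$ does not depend are independent of the other loci, so selection does not move their means. This proves part 2.

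By (2.1), selection changes $D_S$ on the graph by $\sigma_S^2h_S+O(\|h\|^2)$ for $|S|\ge2$. Invariance therefore gives $D_S^*=2^{1-|S|}(D^*_S+\sigma_S^2h_S)+O(\|h\|^2)$, that is,

$$D_S^*=\gamma_{|S|}\,\sigma_S^2h_S+O(\|h\|^2).$$

Since $(x_i-m_i)^2=\sigma_i^2-2m_i(x_i-m_i)$, we also have

$$\mathbb E_p[(x_i-m_i)h]=\sum_{R\not\ni i}\big(h_RD_{R\cup i}+\sigma_i^2h_{R\cup i}D_R-2m_ih_{R\cup i}D_{R\cup i}\big).$$

Insert both identities into (5.6), and use

$$\operatorname{artanh}(m_i+t)=\theta_i+t/\sigma_i^2+m_it^2/\sigma_i^4+O(t^3).$$

This yields (5.1) and (5.2). The remainder bound holds in $C^1$ by joint smoothness. ∎

**Quadratic forms steer the block means and damp the modes.**

**Proposition 5.3.** *Fix the number of units and the polynomials $a_j$. Let $g$ be given by (5.3), and put $U=\sum_js_j^2a_j^2$. As $k\to\infty$, on compact sets of block means in $(-1,1)$,*

$$X_j[g]=\frac{s_j}{3}\big(\partial_jU-2y_js_ja_j^2\big)+O(1/k)\qquad\text{in }C^1. \tag{5.7}$$

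*If $e$ is a mode of unit $j$, then*

$$\kappa_e[g]=-\tfrac32s_j^2a_j^2+O(1/k)\ \text{ for a block},\qquad \kappa_e[g]=-\tfrac34k\,a_j^2+O(1)\ \text{ for a pair}.$$

*Proof.* Each lift $A$ has bounded degree and satisfies $|A_R|\le Ck^{-|R|}$ on $[-1,1]^n$. This bound persists, with another constant, after differentiation in a direction of maximum norm at most one.

Let $i$ be a locus of unit $j$. We evaluate $Z_i$ at $m^0+v$, where $m^0\in\mathcal L$ and $v$ lies in a mode of unit $j$, to first order in $v$. For $j'\ne j$, the map $\iota_{j'}$ fixes this point and the locus $i$, and negates only the term $A_{j'}Q_{j'}$. Since $Z_i$ is a quadratic form in $g$, all cross terms vanish. We may therefore treat the summands of (5.3) separately.

*Summands with $j'\neq j$.* Write $A=A_{j'}$. Only sets containing exactly two loci of unit $j'$ contribute, and (5.2) becomes

$$\Sigma\cdot\sum_R\sigma_R^2\Big((\gamma_{|R|+2}+\gamma_{|R|+3})A_RA_{R\cup i}-2\gamma_{|R|+3}\,m_iA_{R\cup i}^2\Big).$$

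Here $R$ avoids $i$ and unit $j'$. The factor $\Sigma$ equals $s_{j'}^2(k-1)/2$ for a block and $k/2$ for a pair.

This expression vanishes if $j$ is a pair. If $j$ is a block, it equals $\frac23s_{j'}^2\,kA\,\partial_iA+O(1/k)$, with the same error for the directional derivatives above. At $v=0$ the main term is $\frac13s_{j'}^2\,\partial_j(a_{j'}^2)$.

Since $A$ is symmetric in block $j$ and $\sum_lv_l=0$, the derivative of $A$ along $v$ vanishes, and that of $\partial_iA$ is $O(\|v\|/k^2)$. So this summand contributes $O(1/k)$ to $\zeta_e$.

*The summand $j$.* Write $A=A_j$, and let $Q_l,Q_{il}$ denote the derivatives of $Q=Q_j$ at the point considered. We have $Q=O(\|v\|^2)$ and $Q_l=O(\|v\|)$. To first order in $v$, only sets containing exactly one locus $l\ne i$ of unit $j$ contribute. They give

$$\sum_R\sigma_R^2A_R^2\sum_{l\ne i}\sigma_l^2\Big((\gamma_{|R|+1}+\gamma_{|R|+2})Q_lQ_{il}-2\gamma_{|R|+2}\,m_iQ_{il}^2\Big), \tag{5.8}$$

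where $R$ avoids unit $j$. Note that $\sum_{R\ne\emptyset}A_R^2=O(1/k)$, and that $\gamma_1+\gamma_2=\gamma_2=1$.

For a block, $Q_l=(Hv)_l$ and $Q_{il}=H_{il}$. Hence, to first order,

$$\sum_l\sigma_l^2Q_lQ_{il}=s_jv_i,\qquad \sum_l\sigma_l^2Q_{il}^2=(1-1/k)s_j+2y_jv_i/k.$$

Thus (5.8) equals $-s_ja_j^2(2y_j+v_i)$, up to errors $O(1/k)$ in both coefficients and in their $y$-derivatives. Adding the other summands and using $\partial_j(s_j^2a_j^2)=-4y_js_ja_j^2$ gives (5.7). We also obtain $\zeta_e=-s_j^2a_j^2+O(1/k)$, while $\lambda_e=\pm s_ja_j$.

For a pair, $m_i=v_i$, $Q_lQ_{il}=\frac k2v_i$ and $Q_{il}^2=\frac k2$. Hence $\zeta_e=-\frac k2a_j^2+O(1)$ and $\lambda_e=\pm\sqrt{k/2}\,a_j$. In both cases the claim follows from (5.4). ∎

**The second-order field has a limit cycle.**

**Proposition 5.4.** *For every sufficiently large prime $k\equiv1\pmod 4$ there is a clock with values in $\{\pm1\}$. As $k\to\infty$, its cycle and the time averages over it converge to those of a fixed periodic orbit.*

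*Proof.* Give the two blocks the coefficients $a_1=q_2$ and $a_2=q_1$. In the metric $dq_1^2/s_1+dq_2^2/s_2$, the limiting field in (5.7) is dual to the one-form $\frac13(dU+\omega)$, where

$$\omega=-2q_1s_1q_2^2\,dq_1-2q_2s_2q_1^2\,dq_2,\qquad d\omega=4q_1q_2(q_2^2-q_1^2)\,dq_1\wedge dq_2.$$

The density of $d\omega$ is positive on the line $q_2=2q_1$, except at the origin. By Stokes' theorem, $\oint\omega>0$ around a sufficiently thin ellipse in $(-1,1)^2$, centered at the origin and aligned with this line.

Let $\ell$ be the length of the ellipse in our metric, and put $v_0=\ell^{-1}\oint\omega$. Use normal coordinates $(t,r)$ near it, with $t$ arclength and $r$ signed distance. The metric is then $dr^2+E(t,r)\,dt^2$ with $E(t,0)=1$. Write $\omega=\omega_t\,dt+\omega_r\,dr$ and define

$$U(t,r)=\int_0^t\big(v_0-\omega_t(t',0)\big)\,dt'-\int_0^r\omega_r(t,r')\,dr'-\frac{r^2}{2}.$$

The map $q\mapsto-q$ preserves $\omega$ and acts as $(t,r)\mapsto(t+\ell/2,r)$. Hence $U$ is well defined and even in $q$. The resulting field has $\dot r=-r/3$, and $\dot t=v_0/3$ at $r=0$. So the ellipse is a hyperbolic attracting cycle.

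We realize this $U$, up to a large additive constant $C_0$, by giving the two pairs the coefficients

$$(a_3,a_4)=\sqrt{U+C_0-s_1^2q_2^2-s_2^2q_1^2}\ \frac{(q_1,q_2)}{\sqrt{q_1^2+q_2^2}}.$$

They are smooth and odd near the ellipse. Approximate them in $C^2$ by odd polynomials. A hyperbolic cycle persists, and is locally unique, under $C^1$-small perturbations. Since the field is odd, the perturbed cycle is again symmetric. None of $a_1,\dots,a_4$ vanishes identically on it.

Let $g^0$ be the function (5.3) with these coefficients. It satisfies condition 1 of Definition 5.1, because all $a_j$ are odd. Lemma C.1 gives a $\{\pm1\}$-valued function $g$ with the same symmetries such that, near the cycle,

$$k^4X[g]-X[g^0]\to0\ \text{ in }C^1,\qquad k^4\kappa_e[g]-\kappa_e[g^0]\to0\ \text{ uniformly}.$$

Proposition 5.3 and persistence of the cycle now give condition 2 and the convergence statement. Condition 3 follows from the formulas for $\kappa_e$, since each $a_j^2$ has a positive time average on the limiting cycle. ∎

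**A clock traps the population.** Let $g$ be a clock. Add further units with block means $w$, and let $\hat g$ have the form (5.3), with coefficients $q_1b_j(w)$ for the new units and zero for the others. A bar denotes the time average over $q\in\Gamma$. Write $X_w[\hat g]$ for the $w$-components of $X[\hat g]$, and put $Y(w)=\overline{X_w[\hat g]}$.

Let $\mathcal K$ be a compact set of values of $w$ inside the open cube, defined by finitely many smooth inequalities $\psi_a\le0$. Assume that $Y\cdot\nabla\psi_a<0$ at the points of $\mathcal K$ where $\psi_a=0$. Assume also that $\overline{\kappa_e[\hat g]}<0$ on $\mathcal K$ for every new mode. We allow the case of no further units, in which $\hat g=0$ and all statements about $w$ are void.

**Proposition 5.5.** *Let $\mu$ be a product distribution with mean $(q,w)\in\mathcal L$, where $q\in\Gamma$ and all $\psi_a(w)<0$. Let $(\vartheta,\nu)$ be the coordinates of Appendix B, and fix a sufficiently thin annulus $\{|\nu|\le\nu_0\}$. For every sufficiently small $\varepsilon>0$ there is $\xi>0$ such that the following holds. For every $\xi$-orbit from $\mu$ for $W=1+\varepsilon g+\varepsilon^2\hat g$ there are points $(q_t,w_t)\in\mathcal L$ such that, for all $t,s\ge0$:*

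*(a) the mean of $p_t$ is $(q_t,w_t)+O(\varepsilon)$, its moments $D_S$ are $O(\varepsilon)$, $q_t$ lies in the annulus, and $w_t$ is within $O(\varepsilon^2)$ of $\mathcal K$;*

*(b) between times $t$ and $t+s$, the phase $\vartheta(q_t)$ advances by $s\varepsilon^2+O(\varepsilon^2+s\varepsilon^3)$;*

*(c) $w_{t+s}-w_t=\varepsilon^4\sum_{r=t}^{t+s-1}Y(w_r)+O(\varepsilon^2+s\varepsilon^5)$.*

*Proof.* We consider $h=\varepsilon g+\delta\hat g$ with two independent parameters, and then set $\delta=\varepsilon^2$. Write $\Phi=\Phi_h$ and $X=X[g]$.

**Step 1: motion on $\mathcal L$.** Since $\nabla h=0$ on $\mathcal L$, (5.1) gives

$$q'=q+\varepsilon^2X(q)+O(\varepsilon^3).$$

The increment of $w$ vanishes for $\delta=0$, by Proposition 5.2. It is even in $\delta$, because the product of the $\iota_j$ over the new units fixes $\mathcal L$, preserves $g$ and negates $\hat g$. So it equals $\delta^2$ times a smooth function, whose value at $\varepsilon=\delta=0$ is $X_w[\hat g]$. Therefore

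$$w'=w+\varepsilon^4X_w[\hat g](q,w)+O(\varepsilon^5).$$

The product of $J$ and all the $\iota_j$ preserves $h$. Hence $\Phi$ commutes on $\mathcal L$ with $(q,w)\mapsto(-q,w)$.

Lemma B.1 provides $\Xi$ with $X\cdot\nabla_q\Xi=X_w[\hat g]-Y$. In terms of $\tilde w=w-\varepsilon^2\Xi(q,w)$ we obtain

$$\vartheta'=\vartheta+\varepsilon^2+O(\varepsilon^3),\qquad \nu'=(1-\beta\varepsilon^2)\nu+O(\varepsilon^3),\qquad \tilde w'=\tilde w+\varepsilon^4Y(\tilde w)+O(\varepsilon^5). \tag{5.9}$$

For small $\varepsilon$, the compact set $K=\{|\nu|\le\nu_0,\ \tilde w\in\mathcal K\}$ is thus mapped into its interior in $\mathcal L$. This remains true if each step makes an additional error $O(\varepsilon^5)$.

**Step 2: contraction of the modes.** Split $\log\Lambda_e$ into its even and odd parts in $q$.

Suppose first that $e$ is a mode of the clock. The map $J$ negates $h$ and preserves $e$, so $\Lambda_e(-q,w;h)=\Lambda_e(q,w;-h)$. By (5.4), the even part is $\varepsilon^2\kappa_e[g]+O(\varepsilon^3)$.

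Suppose next that $e$ is a new mode. The map $J\iota$ preserves $g$ and $e$, and negates $\hat g$. The even part in $q$ is therefore the even part in $\delta$. Since $\Lambda_e=1$ for $\delta=0$, it equals $\varepsilon^4\kappa_e[\hat g]+O(\varepsilon^5)$.

By part 2 of Lemma B.1, the odd part has the form $\varphi\circ\Phi-\varphi+O(\varepsilon^5)$. By part 1, for either of the two exponents there is a function $\chi$ with

$$\kappa_e-\bar\kappa_e=\varepsilon^{-2}(\chi\circ\Phi-\chi)+O(\varepsilon).$$

All averages $\bar\kappa_e$ are negative. So for each small $\varepsilon$ there are continuous functions $\varphi_e$ and a number $c_\varepsilon>0$ with

$$\log\Lambda_e\le\varphi_e\circ\Phi-\varphi_e-c_\varepsilon\qquad\text{on }K. \tag{5.10}$$

**Step 3: a trapping set.** Fix such an $\varepsilon$. Decompose $\theta$ into its component in $\mathcal L$, which defines $(q,w)$, and its components $v_e$ in the modes. Put

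$$B=\big\{(q,w)\in K,\ \ \|v_e\|\,e^{-\varphi_e(q,w)}\le r_1\text{ for all }e\big\}.$$

As $r_1\to0$, the image of $(q,w)$ differs by $O(r_1)$ from its image under the map on $\mathcal L$, and $v_e'=\Lambda_ev_e+O(r_1^2)$. By Step 1 and (5.10), $\Phi(B)\subset\operatorname{int}B$ for small $r_1$.

By part 1 of Proposition 5.2, for small $r_2$ the exact dynamics maps the compact set

$$\mathcal B=\{(m,D):\ m\in B,\ \|D-D^*(m,h)\|\le r_2\}$$

into its interior. Hence, for small $\xi$, no $\xi$-orbit can leave $\mathcal B$. We take $r_1,r_2,\xi$ so small that, along such orbits, $\|v_e\|\le\varepsilon^5$ and (5.9) remains valid.

**Step 4: entering the trap.** The exact orbit from $\mu$ is $G$-invariant, so its means lie in $\mathcal L$. By Proposition 5.2, $\Delta_t=O(\varepsilon(3/4)^t)$, and step $t$ deviates from $\Phi$ by $O(\varepsilon^2(3/4)^t)$. These deviations sum to $O(\varepsilon^2)$.

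During the first $\lceil20\log(1/\varepsilon)\rceil$ steps the mean moves by $O(\varepsilon^2\log(1/\varepsilon))$, so it stays in $K$. Afterwards the deviations are $O(\varepsilon^5)$, and it stays in $K$ by Step 1. Since $\Delta_t\to0$, the orbit reaches $\operatorname{int}\mathcal B$ at a finite time.

By continuity, for small $\xi$ every $\xi$-orbit follows it within $\varepsilon^5$ until that time and also enters $\mathcal B$. This proves (a). Summing (5.9) and the initial deviations proves (b) and (c). ∎

## 6 Conclusions

Selection with recombination agrees with gradient ascent to first order in the selection strength. We have shown that this agreement does not determine its long-run behavior. Where the gradient vanishes, correlations between loci drive the population, and they can both sustain and stabilize recurrent motion. Convergence theorems for the product approximation therefore need a nondegeneracy assumption, or a restriction on the population size, before they can be transferred to two-parent recombination.

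We leave open how few loci suffice, and whether Boolean traits are always learned when $N$ is a suitable polynomial in $1/\varepsilon$ and $\varepsilon\to0$.

## Supplemental Material

### A Attracting invariant graphs

We use the following special case of the persistence theorem for normally hyperbolic manifolds, together with its construction by the graph transform [7, 9].

**Theorem A.1.** *Let $F_h(m,D)$ be smooth for $m\in\mathbb R^n$ and small finite-dimensional $D,h$, and let it equal $F_0$ for $m$ outside a compact set. Suppose that $F_0(m,D)=(m,R(D))$, where $R(0)=0$ and $R'(0)$ is invertible with operator norm at most $1/2$.*

*For every finite $\ell$ and all sufficiently small $h$, the images of $\{D=0\}$ under the iterates of $F_h$ are graphs over $\mathbb R^n$. They converge uniformly to an invariant graph $D=D^*(m,h)$, of class $C^\ell$ in $(m,h)$, with $D^*(m,0)=0$. In a fixed neighborhood of $\{D=0\}$, each step multiplies $\|D-D^*(m,h)\|$ by at most $3/4$.*

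### B Averaging along a symmetric cycle

Let $X$ be an odd polynomial vector field in the plane, with a hyperbolic attracting cycle $\Gamma=-\Gamma$. Near $\Gamma$ there are analytic coordinates $(\vartheta,\nu)$, with $\vartheta$ periodic, in which the flow is $\dot\vartheta=1$, $\dot\nu=-\beta\nu$ for some $\beta>0$ [5].

Below, functions are defined for $q$ near $\Gamma$ and $w$ near a compact set. "Smooth" means having sufficiently many derivatives. The proof uses only a bounded number of them.

**Lemma B.1.**

1. *For every smooth $\psi(q,w)$ there is a smooth $\varphi$ with $X\cdot\nabla_q\varphi=\psi-\bar\psi(w)$. If $\psi$ is odd in $q$, then $\bar\psi=0$ and $\varphi$ can be chosen odd.*
2. *Let $\Phi(q,w)=(q+\varepsilon^2X(q),w)+O(\varepsilon^3)$ be smooth in $(q,w,\varepsilon)$ and commute with $q\mapsto-q$. If $\psi_\varepsilon(q,w)$ is jointly smooth and odd in $q$, then for small $\varepsilon>0$ there are continuous functions $\varphi_\varepsilon$ with $\psi_\varepsilon=\varphi_\varepsilon\circ\Phi-\varphi_\varepsilon+O(\varepsilon^5)$.*

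*Proof.* For part 1, take

$$\varphi=\int_0^\vartheta\big(\psi(t,0,w)-\bar\psi(w)\big)\,dt-\int_0^\infty\big(\psi(\vartheta+t,e^{-\beta t}\nu,w)-\psi(\vartheta+t,0,w)\big)\,dt.$$

The first integral is periodic in $\vartheta$. The second integrand and its derivatives are $O(e^{-\beta t})$. Differentiating along the flow gives the equation.

The map $q\mapsto-q$ acts on $\Gamma$ as a time shift. Odd functions therefore have zero average, and we may replace $\varphi$ by its odd part.

For part 2, suppose that $\psi_\varepsilon=\varepsilon^j\psi+O(\varepsilon^{j+1})$. Then $\psi$ is odd, so part 1 gives an odd $\varphi$ with $X\cdot\nabla_q\varphi=\psi$. The function

$$\psi_\varepsilon-\varepsilon^{j-2}(\varphi\circ\Phi-\varphi)$$

is again jointly smooth and odd, and it is $O(\varepsilon^{j+1})$. Apply this step for $j=0,\dots,4$. ∎

### C Rounding to a Boolean function

**Lemma C.1.** *Let $g^0$ be of the form (5.3) on two blocks and two pairs, with fixed odd polynomials $a_j$, and fix $r\in(0,1)$. For large $k$ there is a $G$-invariant function $g$ with values in $\{\pm1\}$ such that $g\circ\iota=g\circ J=-g$. It can be chosen so that, on $[-r,r]^2$ and as $k\to\infty$,*

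$$k^4X[g]-X[g^0]\to0\ \text{ in }C^1,\qquad k^4\kappa_e[g]-\kappa_e[g^0]\to0\ \text{ uniformly}.$$

*Proof.* Here $n=2k+4$. Since $\|g^0\|=O(k)$, the function $g^1=g^0/k^2$ has values in $[-1,1]$ for large $k$.

**Symmetric rounding.** The maps $J$ and $\iota$ commute, normalize $G$, and have squares in $G$. Hence

$$\hat G=G\cup JG\cup\iota G\cup J\iota G$$

is a group of order $O(k^4)$. The elements of $JG\cup\iota G$ negate $g^1$, and the others preserve it.

No element of $JG\cup\iota G$ fixes a point of the cube. Those in $JG$ negate the sum over the first block, which is nonzero because $k$ is odd. Those in $\iota G$ negate the product of the two loci of a pair.

Choose one point $x$ in each orbit of $\hat G$, and let $g(x)\in\{\pm1\}$ be independent with mean $g^1(x)$. By the previous paragraph, these values extend consistently to a function with the required symmetries.

**The coefficients of the rounding error.** Put $E=g-g^1$ and $b=(1+r)/2<1$. For $m\in[-r,r]^n$,

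$$E_S(m)=\sum_xE(x)\prod_{i\in S}\frac{x_i}{2}\prod_{i\notin S}\frac{1+m_ix_i}{2}.$$

The absolute values of the weights sum to one, and each is at most $b^n$. Grouping the terms by orbits gives a sum of independent centered variables whose squared weights sum to at most $|\hat G|b^n$. By Hoeffding's inequality,

$$\mathbb P\big(|E_S(m)|>b^{n/4}\big)\le2\exp\big(-b^{-n/2}/(2|\hat G|)\big).$$

Take a union bound over the $2^n$ sets $S$ and the $2^n$ corners of $[-r,r]^n$. Since $E_S$ is multi-affine, for large $k$ there is a choice of $g$ with

$$|E_S(m)|\le b^{n/4}\qquad\text{for all }S\text{ and all }m\in[-r,r]^n. \tag{C.1}$$

**The effect on (5.2).** There are $e^{O(\sqrt k\log k)}$ terms with $|R|\le\sqrt k$. By (C.1), replacing $g^1$ with $g$ changes each of them, and each of their first derivatives, by $O(b^{n/4})$. The same holds for the two terms outside the sum.

The terms with $|R|>\sqrt k$ vanish for $g^1$, which has bounded degree. For $g$ they carry coefficients $O(2^{-\sqrt k})$. For any fixed set $S$, applying (2.1) to the function $g_S$, which is bounded by one, gives

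$$\sum_{R\cap S=\emptyset}\sigma_R^2\,g_{R\cup S}^2\le1.$$

By Cauchy–Schwarz these terms sum to $O(2^{-\sqrt k})$. So do their first derivatives, since $\partial_lg_R$ is either $g_{R\cup l}$ or zero, and $|\partial_l\sigma_R^2|\le2\sigma_R^2/(1-r^2)$.

Thus $Z_i[g]-Z_i[g^1]$ and its first partial derivatives are $O(2^{-\sqrt k})$. By (C.1), so are the entries of the Hessian of $g-g^1$. Passing to $X$, its derivative, and $\kappa_e$ costs only factors polynomial in $k$. Finally, $X$ and $\kappa_e$ are quadratic in their argument, so $k^4X[g^1]=X[g^0]$ and $k^4\kappa_e[g^1]=\kappa_e[g^0]$. ∎
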